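# Sharp Limits of Variable Selection for Censored Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized methods for right-censored linear regression rest on the expectation that, once censoring is accounted for, they will perform like their complete-data counterparts. This paper shows that for variable selection no method can meet this expectation as the model grows, and it determines the loss. Consider $n$ subjects, standard normal covariates of which $V$ are relevant, an unknown bounded error density, and conditionally independent censoring. Up to logarithmic factors, the smallest coefficient that can be selected consistently is $n^{-1/2}+(V/n)^{3/2}$, compared with $n^{-1/2}$ without censoring. Under a standard hardness assumption from lattice cryptography, the threshold for polynomial-time methods is $n^{-1/2}+(V/n)^{(1+\alpha)/2}$, up to a factor $n^{o(1)}$, when the error density is Hölder of order $\alpha\in[0,1]$. For $\alpha=0$, selecting $V$ effects of size $V^{-1/2}$ therefore takes about $V$ complete observations, $V^{4/3}$ censored observations, and $V^2$ censored observations in polynomial time. The same rates govern confidence intervals for one coefficient, even if the true model is known.

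KEY WORDS: Accelerated failure time model; Computational lower bound; Covariate-dependent censoring; Model selection consistency; Oracle property.

RUNNING TITLE: Limits of Selection under Censoring

## 1 Introduction

Genomic studies of survival usually aim to learn which genes matter and how large their effects are. These questions concern individual regression coefficients. When hundreds of genes each contribute a little, a good bound on the error of the whole coefficient vector does not answer them.

With fully observed outcomes, the number $V$ of relevant covariates is hardly an obstacle. For a standard normal design with $p$ columns, coefficients of order $\sqrt{\log p/n}$ can be selected once $n$ exceeds a multiple of $V\log p$ (Wainwright, 2009). Least squares on the true model then estimates each of them at the rate $n^{-1/2}$. Cai and Guo (2017) found an additional term $V\log p/n$ in the length of confidence intervals, but it disappears if either the true model or the design covariance is known.

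For censored outcomes, the classical tools are the estimator of Buckley and James (1979) and rank estimators, whose theory is for fixed dimension (Lai and Ying, 1991; Ying, 1993; Jin et al., 2003). Li, Dicker and Zhao combined Buckley–James imputation with the Dantzig selector of Candès and Tao (2007). They gave an $\ell_2$ error bound for $p>n$, obtained selection consistency and the oracle property for fixed $p$, and left reliable standard errors as an open problem. Müller and van de Geer (2014) and Bradic and Guo (2016) treat high dimensions with known censoring levels. Okuno et al. (2026) obtain $\sqrt n$ inference under random censoring, provided that nuisance functions, including the censoring law, are estimated well enough. To our knowledge, it has not been determined what is achievable when the true model grows and the dependence of censoring on the covariates is left unmodeled.

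This paper answers that question for standard normal designs. The table summarizes the results, omitting factors $n^{o(1)}$. Here $\alpha\in[0,1]$ is the Hölder order of the error density.

| | Smallest selectable coefficient | Sample size for effects $V^{-1/2}$ | Largest $V$ for $\sqrt n$ inference |
|---|---|---|---|
| No censoring | $n^{-1/2}$ | $V$ | $n$ |
| Censoring, any method | $n^{-1/2}+(V/n)^{3/2}$ | $V^{4/3}$ | $n^{2/3}$ |
| Censoring, polynomial time | $n^{-1/2}+(V/n)^{(1+\alpha)/2}$ | $V^{(2+\alpha)/(1+\alpha)}$ | $n^{\alpha/(1+\alpha)}$ |

Three features deserve mention. First, censoring costs a power of the sample size, although it does not change the exponent of the $\ell_2$ error. This conclusion needs no computational assumption. Second, for $\alpha=0$ no polynomial-time method estimates one coefficient appreciably better than it estimates the entire vector, so debiasing in the manner of Zhang and Zhang (2014) cannot succeed. Finally, both thresholds are attained by new selectors that never estimate the censoring distribution.

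Section 2 sets up the model and states the main results. Section 3 gives the construction behind the lower bounds, and Section 4 gives the selectors that match them. Borrowed ideas are credited where they are used. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Censored Linear Regression and the Selection Thresholds

Let

$$Y_i=\mathbf X_i'\boldsymbol\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$

where the subjects are iid and $\epsilon_i$ is independent of $(\mathbf X_i,C_i)$. The error has distribution function $F$, survival function $S$ and density $f$. The censoring time $C_i\in(-\infty,\infty]$ has conditional survival function $G(t\mid\mathbf X_i)$. We observe $\mathbf X_i$, $Y_i^*=Y_i\wedge C_i$ and $\delta_i=I(Y_i\le C_i)$. The true model is $A=\{j:\beta_{0j}\ne0\}$. A prime denotes a transpose and a dot denotes a derivative.

Fix $v\in(0,1)$, $\kappa\ge1$ and $\alpha\in[0,1]$. Let $V=\lfloor n^v\rfloor$ and $V\le p\le n^\kappa$. Write $\mathcal P_\alpha$ for the class of models satisfying the conditions of Appendix A.0. In brief, $\mathbf X_i\sim N(\mathbf 0,\mathbf I_p)$, $|A|\le V$, $f$ is bounded and $\alpha$-Hölder, the censoring density is bounded, and follow-up is adequate. Nothing else is assumed about how $G$ depends on $\mathbf X_i$. Let $\mathcal P_\alpha(b_*)$ be the subclass in which $\min_{j\in A}|\beta_{0j}|\ge b_*$, and put

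$$\rho_{\rm stat}=n^{-1/2}+(V/n)^{3/2},\qquad \rho_{\rm poly}=n^{-1/2}+(V/n)^{(1+\alpha)/2}.$$

**Proposition 1** *(statistical threshold) There is a constant $K$ for which the following hold.*

*(i) Let $b_*=\rho_{\rm stat}\log^Kn$. Some estimator satisfies $P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty<b_*/2)\to1$ uniformly over $\mathcal P_\alpha(b_*)$. Thresholding it at $b_*/2$ therefore recovers $A$. If $p=V$, the error bound holds over all of $\mathcal P_\alpha$.*

*(ii) Let $b_*=\rho_{\rm stat}/\log^Kn$. Every selector $\hat A$ has $\sup_{\mathcal P_\alpha(b_*)}P(\hat A\ne A)\ge1/2-o(1)$.*

The computational lower bound uses the hardness of continuous learning with errors.

**Assumption CLWE.** *Let $\mathbf u$ be uniform on the unit sphere of $\mathbf R^k$, and let $\mathbf g_i\sim N(\mathbf 0,\mathbf I_k)$ and $\xi_i\sim N(0,1)$, all independent. Consider polynomially many pairs $(\mathbf g_i,\ 6\sqrt k\,\mathbf g_i'\mathbf u+\xi_i \bmod 2\pi)$. No randomized polynomial-time algorithm distinguishes them, with advantage $1/4$ for all large $k$, from pairs whose second entries are independent and uniform.*

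In the notation of Bruna et al. (2021), this is the problem with frequency $\gamma=6\sqrt{k/(2\pi)}$ and noise $\beta=(2\pi)^{-1/2}$. They prove that, when $\gamma\ge2\sqrt k$, $\beta\in(0,1)$ and $\gamma/\beta$ is polynomial, an efficient distinguisher would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. Gupte et al. (2022) relate the problem classically to ordinary learning with errors. As usual, real numbers are handled to polynomial precision.

**Proposition 2** *(polynomial-time threshold)*

*(i) There are a constant $K$ and a polynomial-time estimator such that $P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty\le\rho_{\rm poly}\log^Kn)\to1$ uniformly over $\mathcal P_\alpha$.*

*(ii) Assume CLWE, fix $\varepsilon>0$, and let $b_*=n^{-\varepsilon}\rho_{\rm poly}$. No randomized polynomial-time selector has $\inf_{\mathcal P_\alpha(b_*)}P(\hat A=A)\ge2/3$ for all large $n$.*

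Call a model in $\mathcal P_\alpha$ *benign* if its errors are standard normal and its censoring time is independent of the covariates.

**Corollary 1** *(limits of the oracle property) Let $p=V$, and consider an interval that covers $\beta_{01}$ with probability at least $0.9$ throughout $\mathcal P_\alpha$. For all large $n$ there is a benign model under which, with probability at least $1/2$, its length is at least $\rho_{\rm stat}/\log^Kn$. If the interval is computed in polynomial time and CLWE holds, then for each $\varepsilon>0$ the same is true with length $n^{-\varepsilon}\rho_{\rm poly}$, for infinitely many $n$.*

Part (i) of each proposition supplies intervals of matching length. The corollary shows that a valid interval pays the price even on perfectly regular data. The case $\alpha=1$ corresponds to the smoothness assumed by Ying (1993) and by Li, Dicker and Zhao. Even there, uniform $\sqrt n$ inference ends at $V\approx n^{2/3}$, and in polynomial time it ends at $V\approx n^{1/2}$.

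## 3 Oscillating Models and the Lower Bounds

Suppose that the error density and the censoring density both oscillate with a short wavelength $\eta$ on the residual scale. Their relative phase determines whether censoring tends to fall just before or just after the likely failure times. An analyst who cannot resolve $\mathbf X_i'\boldsymbol\beta_0$ to within $\eta$ sees the common phase as a frailty. Censoring is then effectively dependent, and the nonidentifiability of Tsiatis (1975) appears.

The resulting bias is $\eta$ times the two amplitudes. Each of these three factors can be about $\sqrt{V/n}$ without being detectable, which explains the exponent $3/2$. Products of undetectable perturbations also drive the semiparametric lower bounds of Robins et al. (2009). Here, much larger amplitudes remain undetectable in polynomial time.

### 3.1 Two Models That Agree on Average

Put $m=V-1$ and $L=10\sqrt{\log n}$. Let $z$ be the first covariate and $\mathbf x$ the next $m$. For $\mathbf b\in\mathbf R^m$, let $\mathcal N(\mathbf b)$ be the benign model with coefficients $(0,\mathbf b,\mathbf 0)$ and censoring survival function

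$$G_0(t)=\tfrac34-\tfrac1{2\pi}\arctan t,\qquad g_0=-\dot G_0.$$

Thus $C=\infty$ with probability $1/2$.

Choose positive numbers satisfying

$$\eta\le L^{-3},\qquad n^{-1}\le\nu\le1,\qquad a\le\min(\nu,\eta^\alpha)/L,\qquad \zeta\le a\nu\eta/L^6. \tag{1}$$

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. Let $\chi$ be a fixed smooth cutoff, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Write $\mu=\mathbf x'\mathbf b$ and $\mu_1=\mu+\zeta z$. For a phase $\omega$, define $\vartheta_t=(t-\zeta z)/\eta-\omega$ and

$$Q_1(t)=\frac{\bar\Phi(t-\mu)}{\bar\Phi(t-\mu_1)}-1,\qquad Q_2(t)=\frac{\phi(t-\mu)}{\phi(t-\mu_1)}-\frac{\bar\Phi(t-\mu)}{\bar\Phi(t-\mu_1)}.$$

Given the covariates and $\omega$, let $Y$ and $C$ be independent, with survival functions

$$S_\omega(t)=\bar\Phi(t-\mu_1)+a\eta\,\phi(t-\mu_1)\,\chi\Big(\frac{t-\mu_1}{3L}\Big)\cos\vartheta_t,$$

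$$G_\omega(t)=G_0(t)\{1+P_\omega(t)\},\qquad P_\omega(t)=\chi(t/L)\Big\{Q_1(t)+\frac2aQ_2(t)\sin\vartheta_t\Big\}.$$

Set $P_\omega=0$ if $|z|>L$ or $|\mu|>1$. The *oscillating model* $\mathcal O(\mathbf b)$ takes $\omega=\mu/\eta$. Then $S_\omega$ is a function of $t-\mu_1$ alone, so this is a censored linear model with coefficients $(\zeta,\mathbf b,\mathbf 0)$.

**Proposition 3** *Under (1), both $\mathcal N(\mathbf b)$ and $\mathcal O(\mathbf b)$ belong to $\mathcal P_\alpha$ for large $n$. Suppose instead that $\omega$ is drawn uniformly from $[0,2\pi)$. Then, whenever $|z|\le L$ and $|\mu|\le1$, the conditional law of $(Y^*,\delta)$ is within total variation distance $O(n^{-10})$ of its law under $\mathcal N(\mathbf b)$.*

### 3.2 Simulating the Data Without Knowing the Coefficients

A *phase sample* consists of $n$ pairs $(\mathbf x_i,\varphi_i)$ with iid $\mathbf x_i\sim N(\mathbf 0,\mathbf I_m)$. It is *null* if the $\varphi_i$ are uniform and independent of everything else. It is *planted* if

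$$\varphi_i=\mathbf x_i'\mathbf s+\xi_i \bmod 2\pi,\qquad \mathbf s\sim N(\mathbf 0,\Gamma^2\mathbf I_m/m).$$

Here $\Gamma\ge1$, and the $\xi_i$ are iid from a known symmetric law with $E\cos(j\xi_i)\ge\nu^j$ for $j=1,2$.

**Proposition 4** *Let $\eta=\{m/(18n)\}^{1/2}/(\Gamma L^3)$, assume (1), and let $\mathbf b\sim N\{\mathbf 0,\mathbf I_m/(9nL^6)\}$. There is a randomized polynomial-time map from phase samples to $n$ censored observations with the following property. Up to total variation $o(1)$, it sends a planted sample to data from $\mathcal O(\mathbf b)$, and a null sample to data from $\mathcal N(\mathbf b)$.*

The difficulty is that $\mathbf b$ contains the unknown $\mathbf s$. We first produce a noisy copy of $\mathbf b$, as in work on lattice problems with hints (Kim et al., 2023). We then cancel the noise by the complex-variable device of Stefanski (1989). Lou et al. (2025) develop related simulations from a Gaussian source.

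## 4 Selectors Derived from a Balanced Estimating Equation

We split the data into at most eight equal blocks and use a fresh block at each step. This affects only constants, so $n$ also denotes the block size. Put $r=\sqrt{V/n}$.

### 4.1 The Initial Estimator and its Correction

Let $e_i(\boldsymbol\beta)=Y_i^*-\mathbf X_i'\boldsymbol\beta$. Divide a block into disjoint pairs $(i,j)$ and minimize

$$\frac2n\sum_{(i,j)}\Big[\delta_i\{e_j(\boldsymbol\beta)-e_i(\boldsymbol\beta)\}_++\delta_j\{e_i(\boldsymbol\beta)-e_j(\boldsymbol\beta)\}_+\Big]+\frac{\log^2n}{\sqrt n}\|\boldsymbol\beta\|_1. \tag{2}$$

This penalized Gehan problem (Jin et al., 2003; Cai et al., 2009) is a linear program. Keeping the $V$ largest coordinates of its solution gives $\bar{\boldsymbol\beta}$.

Given a pilot estimate $\tilde{\boldsymbol\beta}$, put $\boldsymbol\Delta=\tilde{\boldsymbol\beta}-\boldsymbol\beta_0$. On a fresh block, let

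$$d_i=\mathbf X_i'\boldsymbol\Delta,\quad e_i=e_i(\tilde{\boldsymbol\beta}),\quad N_i(t)=\delta_iI(e_i\le t),\quad R_i(t)=I(e_i\ge t),\quad \pi_i(t)=E\{R_i(t)\mid\mathbf X_i\}.$$

Write $\Lambda(t)=-\log S(t\wedge4)$, $\lambda=\dot\Lambda$ and $\Lambda_i(t)=\Lambda(t+d_i)$.

With $M$ as in Appendix A.0, fix a smooth function $\psi$ supported on an interval $J=[-t_0,2]$. We require $\dot\psi=-1$ on $[-1,1]$, $\dot\psi\le0$ on $[1,2]$, and $\dot\psi\le1/(2M\log M)$ everywhere. Let $\boldsymbol\psi_i(t)=(-\dot\psi(t),\psi(t)\mathbf X_i')'$, with coordinates numbered $0,\dots,p$. For weight functions $w_i$, define

$$\mathbf U=\frac1n\sum_i\int\boldsymbol\psi_iw_i\,dN_i,\qquad \hat{\boldsymbol\beta}=\tilde{\boldsymbol\beta}-\mathbf U_{1:p}/U_0. \tag{3}$$

The ideal weights $w_i=1/\pi_i$ would make $\mathbf U$ an estimate of $\boldsymbol\theta=E\int\boldsymbol\psi_i\,d\Lambda_i$. Gaussian integration by parts, applied to $\Psi(y)=\int\psi(t-y)\lambda(t)\,dt$, gives

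$$\boldsymbol\theta=\theta_0(1,\boldsymbol\Delta')',\qquad\theta_0=E\dot\Psi(d_i). \tag{4}$$

So the ratio in (3) estimates the error of the pilot.

Without censoring no weights are needed. Replace $\mathbf U$ by the average of $(-\operatorname{sech}^2e_i,\ \mathbf X_i'\tanh e_i)'$. Its mean is again a multiple of $(1,\boldsymbol\Delta')'$, with the multiple bounded away from zero. Sub-Gaussian concentration then gives the first row of the table in Section 1.

### 4.2 Balancing Weights

The functions $\pi_i$ depend arbitrarily on $\mathbf X_i$ and cannot be estimated. We instead choose $w_i$ to make the imbalance

$$\mathcal I[q]=\frac1n\sum_i\int\boldsymbol\psi_i\,(w_iR_i-1)\,dq_i$$

small for suitable $q=(q_1,\dots,q_n)$. The aim is that of minimax balancing (Hirshberg and Wager, 2021). Since $R_i$ depends on the outcome, we choose the weights one subject at a time, using the approachability argument of Blackwell (1956) with the second-order potential of Cesa-Bianchi et al. (2007).

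A *test* is a sequence $c=(c_1,\dots,c_n)$ of signed measures on $J$, determined by earlier blocks and the current covariates. Lemma 2 constructs weights that keep $\sum_i\int(w_iR_i-1)\,dc_i$ small for all tests in prescribed finite families.

Let $\mathcal V$ be a list of at most $2p+2$ unit vectors in $\mathbf R^{p+1}$, fixed before the block is used and containing the coordinate vectors. Put $X_{i0}=1$. The family $\mathcal C_1$ consists of the tests in which $c_i$ is a point mass of size $\mathbf v'\boldsymbol\psi_i(t)X_{il}$ at $t$. Here $\mathbf v\in\mathcal V$, $0\le l\le p$, and $t$ lies on a grid of mesh $1/n$.

The estimator of Proposition 2(i) is (3), with $\tilde{\boldsymbol\beta}=\bar{\boldsymbol\beta}$ and weights that balance $\mathcal C_1$. It requires one linear program per subject.

### 4.3 A Three-round Procedure Attaining the Statistical Threshold

For Proposition 1(i), replace $V$ by $\max(V,\lceil n^{2/3}\rceil)$. Then $r^3$ is of the same order as $\rho_{\rm stat}$, and $r^{-4}\le V$.

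Let $\mathcal L$ be a supremum-norm $r^4$-net of the nondecreasing $M^2$-Lipschitz functions from $[-t_0-2,4]$ to $[0,\log M]$, extended as constants outside this interval. Let $\mathcal S_d$ be the union, over supports of size at most $3V$, of $n^{-2}$-nets of the unit ball of $\mathbf R^d$ on that support. These sets can be taken to have log-cardinality $O(V\log n)$.

Lemma 3 refines $\bar{\boldsymbol\beta}$ to a $V$-sparse pilot $\tilde{\boldsymbol\beta}$ and a hazard estimate $\tilde\lambda$. Both are then held fixed. The family $\mathcal C_2$ consists of the tests $dc_i=\mathbf v'\boldsymbol\psi_i\,dq_i$, where $q_i$ is one of

$$(\mathbf X_i'\boldsymbol\gamma)\tilde\lambda,\qquad \Lambda^\circ(\cdot+\mathbf X_i'\boldsymbol\gamma)-\Lambda^\circ,\qquad \Lambda^\circ(\cdot+\mathbf X_i'\boldsymbol\gamma)-\Lambda^\circ-(\mathbf X_i'\boldsymbol\gamma)\tilde\lambda, \tag{5}$$

with $\mathbf v\in\mathcal V\cup\mathcal S_{p+1}$, $\boldsymbol\gamma\in\mathcal S_p$ and $\Lambda^\circ\in\mathcal L$. All weights below balance both $\mathcal C_1$ and $\mathcal C_2$.

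Start from a set $T$ of $\min(V,p)$ coordinates containing the support of $\tilde{\boldsymbol\beta}$. Perform the following round three times.

1. On a fresh block, compute $\mathbf U$ and the matrix $\mathbf H$ whose $l$-th column is $\mathcal I[(X_{il}\tilde\lambda)_i]$. Let $\mathbf H_T$ be $\mathbf H$ with the columns outside $T$ set to zero.
2. On another block, add the normalized nonzero rows of $\mathbf H_T$ to $\mathcal V$, with zeroth coordinate 0. Compute the statistic in (3), call it $\mathbf U^\dagger$, and put $\boldsymbol\Delta^\dagger=\mathbf U^\dagger_{1:p}/U^\dagger_0$.
3. Compute $\hat{\boldsymbol\beta}$ from (3) with $\mathbf U$ replaced by $\mathbf U-\mathbf H_T\boldsymbol\Delta^\dagger$. Add the indices of the $V$ largest $|\hat\beta_j|$ to $T$.

The output is the last $\hat{\boldsymbol\beta}$. The family $\mathcal C_2$ is exponentially large. By Proposition 2(ii), under CLWE no polynomial-time substitute exists when $\rho_{\rm poly}$ exceeds $\rho_{\rm stat}$ by a power of $n$.

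## 5 Discussion

Several questions remain. First, the lower bounds are statements about uniform validity, and the least favorable distributions change with $n$. They do not contradict fixed-dimensional oracle theorems. They show how far such theorems can be extended uniformly.

Second, the lower bounds hold for any class of designs that contains the standard normal one, whereas the upper bounds use that design through (4). The upper bounds give rates and conservative intervals. We have not derived limiting distributions or efficient constants, and we have not studied numerical performance or the thresholds for $\alpha>1$.

Finally, the construction uses two features of the problem: the censoring time is hidden for subjects who fail, and the baseline hazard runs on a clock that depends on $\boldsymbol\beta_0$. It therefore says nothing about studies that record every potential censoring time, or about the Cox model. Whether these settings escape the loss would bear on both study design and model choice.

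## Reference

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1–8.

Bradic, J. and Guo, J. (2016). Robust confidence intervals in high-dimensional left-censored regression. arXiv:1609.07165.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. STOC*; arXiv:2005.09595.

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika*, 66, 429–436.

Cai, T., Huang, J. and Tian, L. (2009). Regularized estimation for the accelerated failure time model. *Biometrics*, 65, 394–404.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45, 615–646.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.*, 35, 2313–2351.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

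Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *Proc. FOCS*.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49, 3206–3227.

Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. *Biometrika*, 90, 341–353.

Kim, D., Lee, D., Seo, J. and Song, Y. (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. *Proc. CRYPTO*.

Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified Buckley–James estimator for regression analysis with censored data. *Ann. Statist.*, 19, 1370–1402.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, Y., Dicker, L. and Zhao, S. A new class of Dantzig selectors for censored linear regression models. Manuscript.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

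Müller, P. and van de Geer, S. (2014). Censored linear model in high dimensions. arXiv:1405.0579.

Okuno, T., Zheng, S., Chau, B., Li, G., Zhou, J. J. and Zhou, H. (2026). Debiased machine learning for partially linear accelerated failure time models. arXiv:2608.07841.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.*, 3, 1305–1321.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 18, 4335–4358.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA*, 72, 20–22.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.*, 36, 614–645.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2183–2202.

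Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.*, 21, 76–99.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. B*, 76, 217–242.

## Appendix

### A.0: Regularity Conditions

Fix $M\ge10^5$. The class $\mathcal P_\alpha$ is defined by the following conditions.

1. $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ and $\|\boldsymbol\beta_0\|_0\le V$.
2. $f\le M$ and $|f(s)-f(t)|\le M|s-t|^\alpha$. Moreover, $F(1)-F(-1)\ge1/M$ and $S(4)\ge1/M$.
3. $G(t\mid\mathbf X)$ is $M$-Lipschitz in $t$, and $G(\mathbf X'\boldsymbol\beta_0+4\mid\mathbf X)\ge1/M$.

For $\alpha=0$, the Hölder condition follows from $f\le M$. The numbers $\pm1$ and $4$ fix a location and a follow-up horizon. The conditions imply $\lambda\le M^2$ and $\Lambda\le\log M$. Procedures may use $V$ and $M$.

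Constants $K$ and $c_0>0$ depend only on $(M,v,\kappa,\alpha)$ and may change from line to line. An event has *overwhelming probability* if its complement has probability $o(n^{-D})$ for every $D$, uniformly over the class. We write $\xi\prec u$ if $|\xi|\le u\log^Kn$ with overwhelming probability. Such bounds survive a union over polynomially many cases.

### A.1: Proof of Proposition 3

The model $\mathcal N(\mathbf b)$ clearly satisfies the conditions. Under $\mathcal O(\mathbf b)$, the error has survival function $\bar\Phi(t)+a\eta\phi(t)\chi\{t/(3L)\}\cos(t/\eta)$. Since $\eta L\to0$, its density is $f=\phi\cdot\{1+O(a)\}$. The difference $f-\phi$ is $O(a)$ and has derivative $O(a/\eta)$. Its $\alpha$-Hölder constant is therefore $O(a\eta^{-\alpha})=o(1)$, and Condition 2 follows.

For later use, we bound the censoring perturbation for all $\mu$ in the set $\mathcal D$ of complex numbers within $L^{-2}$ of $[-1,1]$. We treat $\omega$ as a separate real variable. Mills' inequality $\phi(s)\le(1+|s|)\bar\Phi(s)$ shows that, for real $|s|\le3L$ and complex $|y|\le2L^{-2}$,

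$$\frac{\phi(s+y)}{\phi(s)}=1+O(L^{-1}),\qquad\frac{\bar\Phi(s+y)}{\bar\Phi(s)}=1+O(L^{-1}). \tag{6}$$

Hence $\log\phi$ and $\log\bar\Phi$ are holomorphic in this region, with first derivatives $O(L)$ and second derivatives $O(L^2)$. It follows that $Q_1,Q_2,\dot Q_1,\dot Q_2$ are all $O(\zeta L^3)$ when $|z|\le L$, $|t|\le2L$ and $\mu\in\mathcal D$.

The density of $-dG_\omega$ with respect to $-dG_0$ is

$$1+P_\omega-G_0\dot P_\omega/g_0, \tag{7}$$

taken to be 1 at infinity. On $[-2L,2L]$ we have $G_0/g_0=O(L^2)$. So (7) is 1 plus a trigonometric polynomial of degree one in $\omega$, with coefficients $O\{\zeta L^5/(a\eta)\}=O(\nu/L)$. It integrates to 1 because $P_\omega$ has compact support. For real $\mu$ it is positive, and $G_\omega\ge G_\omega(\infty)=1/2$. This proves Condition 3.

Now let $\omega$ be uniform. For $|t|\le L$ both cutoffs equal 1, and the density of $Y$ is

$$f_\omega(t)=\phi(t-\mu_1)\{1+a\sin\vartheta_t+a\eta(t-\mu_1)\cos\vartheta_t\}. \tag{8}$$

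The averages of $\sin\vartheta_t$, $\cos\vartheta_t$ and their product vanish, while that of $\sin^2\vartheta_t$ is $1/2$. Therefore

$$E_\omega(f_\omega G_\omega)=\phi(t-\mu_1)G_0(1+Q_1+Q_2)=\phi(t-\mu)G_0,$$

$$E_\omega(S_\omega G_\omega)=\bar\Phi(t-\mu_1)G_0(1+Q_1)=\bar\Phi(t-\mu)G_0.$$

These are the failure subdensity and the survival function of $Y^*$ under $\mathcal N(\mathbf b)$. The two laws of $(Y^*,\delta)$ thus agree exactly on $|Y^*|<L$.

Under both laws $P(|Y|\ge L)=O(n^{-10})$, so only censorings before $-L$ remain. Up to $O(n^{-10})$ in total variation, their subdensities are $g_0$ and $-\frac d{dt}[G_0\{1+\chi(t/L)Q_1\}]$. These differ by $O(n^{-10})$ in $L^1(-\infty,-L)$, because $Q_1$ and $\dot Q_1$ are $O(n^{-11})$ on $[-2L,-L]$. □

### A.2: Proof of Proposition 4

The simulator draws $z_i$ and the irrelevant covariates independently. In the null case, introduce an independent $\mathbf s\sim N(\mathbf 0,\Gamma^2\mathbf I_m/m)$ for the analysis only.

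*Noisy linear predictors.* Put $\tau=L^{-3}$ and $\sigma^2=\tau^2/(18n)$, so that $\eta\mathbf s\sim N(\mathbf 0,\sigma^2\mathbf I_m)$. Draw $\mathbf b_1\sim N(\mathbf 0,\sigma^2\mathbf I_m)$ and define $\mathbf b=\mathbf b_1+\eta\mathbf s$. This vector has the stated law. Moreover, $2\mathbf b_1-\mathbf b=\mathbf b_1-\eta\mathbf s$ is $N(\mathbf 0,2\sigma^2\mathbf I_m)$ and is independent of $\mathbf b$.

Let $\mathbb X$ have rows $\mathbf x_i'$, and put $\mu_i=\mathbf x_i'\mathbf b$. With probability tending to one, $\|\mathbb X\|_{\rm op}\le3\sqrt n$, $\max_i|\mu_i|\le1$ and $\max_i|z_i|\le L$. Condition on $\mathbf b$ and on covariates with these properties. Using a fresh standard normal vector $\mathbf g$, the simulator computes

$$\mathbf W=2\mathbb X\mathbf b_1+(\tau^2\mathbf I_n-2\sigma^2\mathbb X\mathbb X')^{1/2}\mathbf g,\qquad \omega_i=\mathbf x_i'\mathbf b_1/\eta+\varphi_i \bmod 2\pi.$$

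The matrix under the square root is positive semidefinite, and the $W_i$ are independent $N(\mu_i,\tau^2)$. In the planted case $\omega_i=\mu_i/\eta+\xi_i$ modulo $2\pi$. In the null case the $\omega_i$ are iid uniform. In both cases they are conditionally independent of $\mathbf W$.

Add an independent imaginary $N(0,\tau^2)$ part to $W_i$, and call the result $\tilde\mu_i$. Its law is rotationally symmetric about $\mu_i$, and $P(|\tilde\mu_i-\mu_i|>L^{-2})=e^{-L^2/2}=n^{-50}$.

*Cancelling the noise.* Let $k(y,c;\mu,\omega)$ be the product of (8) at $y\in[-2L,2L]$ and (7) at $c$. For real $\mu$ it is the joint density of $(Y,C)$ on this range, with respect to $dy\times(-dG_0)$. It is holomorphic in $\mu$ near $\mathcal D$ and is a trigonometric polynomial of degree two in $\omega$. By A.1, the constant term of $k/\phi(y-\mu_1)$ is $1+O(L^{-1})$, and its $j$-th harmonic is $O(\nu^j/L)$.

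Form $k^\sharp$ by dividing the $j$-th harmonic of $k$ by $E\cos(j\xi_1)$, for $j=1,2$. When $|\tilde\mu_i-\mu_i|\le L^{-2}$, (6) gives

$$k^\sharp(y,c;\tilde\mu_i,\omega_i)=\phi(y-\mu_i-\zeta z_i)\{1+O(L^{-1})\}.$$

Its real part therefore lies in $(0,1)$.

The factor (8) is the derivative of $-\bar\Phi(y-\mu_1)-a\eta\phi(y-\mu_1)\cos\vartheta_y$. So $k$ has total mass $1+O(n^{-10})$ for every $\omega$ and every $\mu\in\mathcal D$. Since $\nu\ge1/n$, the mass of $k^\sharp$ is $1+O(n^{-8})$.

Draw $(Y_i,C_i)$ from the density proportional to $\operatorname{Re}k^\sharp(\cdot,\cdot;\tilde\mu_i,\omega_i)$, and report $(Y_i^*,\delta_i,\mathbf X_i)$. Rejection sampling from the uniform law times $-dG_0$ accepts with probability about $1/(4L)$ per trial. The simulator stops after $n$ trials, and returns a default value if any step fails.

By the mean value property of holomorphic functions, averaging over $\tilde\mu_i$ in the disc replaces $\tilde\mu_i$ by $\mu_i$. Averaging next over $\omega_i$ gives $k(\cdot,\cdot;\mu_i,\mu_i/\eta)$ in the planted case, and the phase average of $k$ in the null case. By Proposition 3, each observation is within $O(n^{-8})$ of its target law. The observations are conditionally independent, so summing over $i$ completes the proof. □

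### A.3: Proofs of Propositions 1(ii) and 2(ii) and Corollary 1

*A phase sample that no test detects.* Take $\Gamma=L$ and $\nu^2=m/(100n)$. Let $\xi_i$ be Cauchy with $E\cos(j\xi_i)=\nu^{|j|}$. Given $\mathbf s$, the likelihood ratio of one planted pair is $\sum_{j\in\mathbf Z}\nu^{|j|}e^{\mathrm ij(\varphi-\mathbf x'\mathbf s)}$. With $\mathbf s^*$ an independent copy of $\mathbf s$, the null second moment of the full likelihood ratio is

$$E\Big(\sum_{j\in\mathbf Z}\nu^{2|j|}e^{-j^2\|\mathbf s-\mathbf s^*\|_2^2/2}\Big)^n\le E\exp\big(3n\nu^2e^{-\|\mathbf s-\mathbf s^*\|_2^2/2}\big).$$

The chi-square lower tail bound gives $P(\|\mathbf s-\mathbf s^*\|_2^2<L^2)\le e^{-m/16}$. The right side is thus at most $\exp(n^{-49})+\exp(0.03m-m/16)$, which tends to 1. So the planted and null samples are at total variation distance $o(1)$.

Choose $a=\eta/L$. Then (1) permits every $\zeta\le(V/n)^{3/2}/\log^Kn$. By Proposition 4, for such $\zeta$ the mixtures of $\mathcal O(\mathbf b)$ and $\mathcal N(\mathbf b)$ are at distance $o(1)$.

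*A phase sample that no efficient test detects.* Fix $0<\varepsilon'<\min(\varepsilon,v/2)$. Given a CLWE instance of dimension $k$, let $n=\lceil k^{1/\varepsilon'}\rceil$. Pad each $\mathbf g_i$ with independent normal coordinates to dimension $m$, and apply one uniformly random rotation. This gives vectors $\mathbf x_i^\circ$ and a hidden direction $\mathbf u$ that is uniform in $\mathbf R^m$.

Put $\Gamma^2=36k-1/2$, and draw $\ell$ with the law of the length of an $N(\mathbf 0,\Gamma^2\mathbf I_m/m)$ vector. Since $k^2=o(m)$, we have $0\le36k-\ell^2\le1$ with probability tending to one. With $\varrho=\ell/(6\sqrt k)$ and fresh standard normal vectors $\mathbf g_i^*$, set $\mathbf x_i=\varrho\mathbf x_i^\circ+(1-\varrho^2)^{1/2}\mathbf g_i^*$.

Then $6\sqrt k\,\mathbf u'\mathbf x_i^\circ$ equals $\ell\,\mathbf u'\mathbf x_i$ plus independent $N(0,36k-\ell^2)$ noise. Add normal noise to the phases so that the total noise variance is 2. Up to total variation $o(1)$, this is a planted sample with $\mathbf s=\ell\mathbf u$ and $\nu=e^{-2}$. Uniform phases give a null sample.

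Choose $a=\nu\eta^\alpha/L$. Then (1) permits every $\zeta\le(V/n)^{(1+\alpha)/2}/(k\log^Kn)$. By Proposition 4 and CLWE, no polynomial-time test separates the two mixtures with a fixed advantage above $1/4$ for all large $n$.

*Conclusions.* Take $\zeta=b_*$. If the second term of the relevant rate is the larger one, use the corresponding pair of mixtures above. Otherwise $\zeta=o(n^{-1/2})$, and we use two benign models that differ only in having first coefficient $0$ or $\zeta$. Their Kullback–Leibler divergence is at most $n\zeta^2/2\to0$.

For selection, add $2\max(b_*,V^{-1/2})\,\mathbf 1'\mathbf x_i$ to both $Y_i$ and $C_i$. This is a known transformation of the data, and it preserves $\mathcal P_\alpha$. With prior probability tending to one, it makes the $m$ nuisance coefficients at least $b_*$. The event $\{1\in\hat A\}$ then tests one mixture against the other. A selector with success probability $\beta$ has advantage at least $2\beta-1-o(1)$. This proves Propositions 1(ii) and 2(ii).

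For Corollary 1, omit the transformation. Under the benign mixture, the interval contains $0$ with probability at least $0.9$. By indistinguishability it contains $\zeta$ with probability at least $0.6$. This holds for all large $n$ in the first case and for infinitely many $n$ in the second. The interval therefore has length at least $\zeta$ with probability at least $1/2$, for some $\mathbf b$. □

### A.4: Lemma 1 and the Proof

**Lemma 1** *With overwhelming probability, $\|\bar{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\le2r\log^3n$.*

Proof: We use the standard localization argument for Lipschitz losses (van de Geer, 2008). At $\boldsymbol\beta_0+\mathbf h$, the loss of the pair $(1,2)$ is a convex 1-Lipschitz function of $y=(\mathbf X_1-\mathbf X_2)'\mathbf h$. Put $c_i=C_i-\mathbf X_i'\boldsymbol\beta_0$. Given the covariates and censoring times, the expected loss has derivative

$$P(\epsilon_1\le c_1,\ \epsilon_1<\epsilon_2\wedge c_2+y)-P(\epsilon_2\le c_2,\ \epsilon_2+y<\epsilon_1\wedge c_1).$$

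This is nondecreasing in $y$, and it vanishes at $y=0$ by exchangeability.

If $c_1,c_2>1$ and $y>0$, the derivative is at least $P(\epsilon_1,\epsilon_2\in[-1,1],\ 0\le\epsilon_1-\epsilon_2<y)$. Divide $[-1,1]$ into $\lceil2/y\rceil$ equal cells. The Cauchy–Schwarz inequality bounds this probability below by $(2M^2\lceil2/y\rceil)^{-1}$. The case $y<0$ is symmetric, and $P(c_1,c_2>1\mid\mathbf X_1,\mathbf X_2)\ge M^{-2}$. So for $\|\mathbf h\|_2\le1$ the excess risk is at least a constant times $E\min(y^2,|y|)$, and hence at least $c_0\|\mathbf h\|_2^2$.

Let $\gamma=n^{-1/2}\log^2n$, $u=r\log^3n$ and $B=5\sqrt Vu$. Let $Z$ be the supremum over $\|\mathbf h\|_1\le B$ of the absolute centered empirical excess loss. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $q\ge1$,

$$EZ^q\le(4B)^q\,E\Big\|\frac2n\sum_{(i,j)}(\mathbf X_i-\mathbf X_j)\Big\|_\infty^q\le p\big(KB\sqrt{q/n}\big)^q.$$

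Taking $q=\log^2n$ shows that $Z\le\gamma B/2$ with overwhelming probability.

On the set $\{\|\mathbf h\|_2\le u,\ \|\mathbf h\|_1\le B\}$, the increase of (2) over its value at $\boldsymbol\beta_0$ is then at least

$$c_0\|\mathbf h\|_2^2-\gamma B/2+\gamma(\|\mathbf h\|_1-2\sqrt Vu).$$

For large $n$ this is positive if $\|\mathbf h\|_1=B$ or $\|\mathbf h\|_2=u$. By convexity every minimizer lies inside the set. Keeping the $V$ largest coordinates at most doubles the error. □

### A.5: Lemma 2 and the Proof

Let $\Pi$ be the set of $2M$-Lipschitz functions from $J$ to $[M^{-2},1]$. Let $\mathcal W$ be the set of $2M^5$-Lipschitz functions from $J$ to $[1,M^2]$. Both are convex and compact, and $1/\pi\in\mathcal W$ whenever $\pi\in\Pi$.

Condition on the earlier blocks and the current covariates. Since $\pi_i(t)=S(t+d_i)G(\mathbf X_i'\boldsymbol\beta_0+t+d_i\mid\mathbf X_i)$, we have $\pi_i\in\Pi$ whenever $|d_i|\le1$.

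For a test $c$, write $D_i(c)=\int(w_iR_i-1)\,dc_i$. Let $B_i(c)$ be a known bound on $|D_i(c)|$, valid for all $w_i\in\mathcal W$ and all outcomes.

**Lemma 2** *Suppose that $\max_i|d_i|\le1$, and let one or two finite families of tests be given. One can choose $w_i\in\mathcal W$, using the outcomes of subjects $1,\dots,i-1$ only, so that the following holds with overwhelming probability. For each family $\mathcal C$ and every $c\in\mathcal C$, with $\ell=\log|\mathcal C|+\log^2n$,*

$$\Big|\sum_iD_i\Big|\le K\Big(\ell\sum_iB_i^2\Big)^{1/2}, \tag{9}$$

$$\Big|\sum_iD_i\Big|\le K\Big(\ell\sum_iD_i^2\Big)^{1/2}+K\ell\max_iB_i. \tag{10}$$

*For $\mathcal C_1$ alone, the weights are computable in polynomial time.*

Proof: Ignore tests with all $B_i=0$. Attach to each other test the multipliers

$$u=\pm\Big(\ell\Big/\sum_iB_i^2\Big)^{1/2}\quad\text{and}\quad u=\pm2^{-j}/\max_iB_i,\quad 1\le j\le\lceil\log_2n\rceil.$$

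Let $\varpi$ be the probability distribution on pairs $(c,u)$ that gives equal mass to the families and is uniform within each. Put $\kappa_i=u^2D_i^2$ if $|u|B_i\le1/2$, and $\kappa_i=2u^2B_i^2$ otherwise. Then

$$\exp(uD_i-\kappa_i)\le1+uD_i\,I(|u|B_i\le1/2).$$

The first case follows from $e^{x-x^2}\le1+x$ for $|x|\le1/2$. In the second case the exponent is negative.

Define $\Phi_i=\sum_{c,u}\varpi(c,u)\exp\{\sum_{l\le i}(uD_l-\kappa_l)\}$. The last display gives

$$E(\Phi_i\mid\text{past})\le\Phi_{i-1}+\int(w_i\pi_i-1)\,d\bar c_i,$$

where

$$\bar c_i=\sum_{c,u}\varpi(c,u)\exp\Big\{\sum_{l<i}(uD_l-\kappa_l)\Big\}\,u\,I(|u|B_i\le1/2)\,c_i$$

is known before the $i$-th outcome is examined. The integral is continuous and affine in each of $w_i$ and $\pi_i$. By the minimax theorem,

$$\min_{w\in\mathcal W}\max_{\pi\in\Pi}\int(w\pi-1)\,d\bar c_i=\max_{\pi\in\Pi}\min_{w\in\mathcal W}\int(w\pi-1)\,d\bar c_i\le0,$$

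because $w=1/\pi$ is available on the right. Let $w_i$ be a measurably chosen minimizer on the left. Then $\Phi_i$ is a nonnegative supermartingale with $\Phi_0=1$.

Markov's inequality gives $\Phi_n\le\exp(\log^2n)$ with overwhelming probability. On this event, $u\sum_iD_i\le K\ell+\sum_i\kappa_i$ for every $(c,u)$. The first pair of multipliers gives (9), since $\kappa_i\le2u^2B_i^2$. The other multipliers have $\kappa_i=u^2D_i^2$, and one of them is within a factor 2 of $\min\{(\ell/\sum_iD_i^2)^{1/2},\ 1/(2\max_iB_i)\}$. This gives (10).

For $\mathcal C_1$, only the values of $w$ and $\pi$ on the grid matter, and these range over explicit polytopes. Dualizing the inner maximum gives a linear program of polynomial size. An error of $\Phi_{i-1}/n$ at each step increases $E\Phi_n$ by a factor of at most $e$. □

### A.6: Proof of Proposition 2(i)

We first record facts valid for any $V$-sparse pilot with $\|\boldsymbol\Delta\|_2\prec r$. They will also be used in A.8. For such a pilot, $\max_i|d_i|\prec r$, so Lemma 2 applies.

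The choice of $\psi$ gives

$$\dot\Psi(0)=-\int\dot\psi\,d\Lambda\ge F(1)-F(-1)-\frac{\Lambda(-1)}{2M\log M}\ge\frac1{2M}.$$

Since $\ddot\Psi$ is bounded, $\theta_0\ge c_0$ with overwhelming probability. By (4), any $\mathbf U$ substituted into (3) yields

$$\hat{\boldsymbol\beta}-\boldsymbol\beta_0=-\{(\mathbf U-\boldsymbol\theta)_{1:p}-(U_0-\theta_0)\boldsymbol\Delta\}/U_0. \tag{11}$$

Next,

$$\mathbf U-\boldsymbol\theta-\mathcal I[(\Lambda_i)_i]=\frac1n\sum_i\int\boldsymbol\psi_iw_i(dN_i-R_i\,d\Lambda_i)+\frac1n\sum_i\Big(\int\boldsymbol\psi_i\,d\Lambda_i-\boldsymbol\theta\Big).$$

Fix $\mathbf v\in\mathcal V$, and put $a_i(\mathbf v)=|v_0|+|\mathbf X_i'\mathbf v_{1:p}|$, so that $a_i(\mathbf v)\prec1$. Given the covariates, the first sum in direction $\mathbf v$ is a martingale in $i$ with increments at most $Ka_i(\mathbf v)$. The second has iid centered sub-Gaussian terms. Azuma's inequality and the sub-Gaussian tail bound give

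$$\mathbf v'\{\mathbf U-\boldsymbol\theta-\mathcal I[(\Lambda_i)_i]\}\prec n^{-1/2}. \tag{12}$$

By (9), $\sum_i\mathbf v'\boldsymbol\psi_i(t)X_{il}\{w_i(t)R_i(t)-1\}\prec\sqrt n$ at every grid point. The exit times $e_i$ have densities at most $2M$, so each grid cell contains $\prec1$ of them. As $\psi$, $\dot\psi$ and $w_i$ are Lipschitz, the bound extends to all $t\in J$. Hence, for every function $q$ of bounded variation on $J$,

$$\mathbf v'\mathcal I[(X_{il}\,q)_i]\prec n^{-1/2}\,\mathrm{TV}(q),\qquad0\le l\le p. \tag{13}$$

Finally, $\boldsymbol\psi_i(w_iR_i-1)$ vanishes at the ends of $J$ and is Lipschitz apart from one jump at $e_i$. For any vector $\mathbf v$ and any Lipschitz $q$, integration by parts gives

$$\Big|\int\mathbf v'\boldsymbol\psi_i(w_iR_i-1)\,dq\Big|\le Ka_i(\mathbf v)\big\{\|q\|_{L^2(J)}+|q(e_i)|I(e_i\in J)\big\}\le Ka_i(\mathbf v)\sup_J|q|. \tag{14}$$

The last expression serves as $B_i$ for the tests in $\mathcal C_2$.

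Now take $\tilde{\boldsymbol\beta}=\bar{\boldsymbol\beta}$. For $h>0$ write $\lambda_h(t)=\{\Lambda(t+h)-\Lambda(t)\}/h$. The hazard $\lambda=f/S$ is $\alpha$-Hölder on $(-\infty,4)$. On $J$ we therefore have $|\lambda_r-\lambda|\le Kr^\alpha$, $\mathrm{TV}(\lambda_r)\le Kr^{\alpha-1}$ and

$$\Lambda_i=\Lambda+d_i\lambda_r+q_i,\qquad\sup_J|q_i|\prec r^{1+\alpha}.$$

Apply (13) to the first two terms and (14) to the third. Since $\|\boldsymbol\Delta\|_1\prec\sqrt Vr$,

$$\|\mathcal I[(\Lambda_i)_i]\|_\infty\prec n^{-1/2}+\sqrt Vr\cdot n^{-1/2}r^{\alpha-1}+r^{1+\alpha}\le K\rho_{\rm poly}.$$

The result follows from (11) and (12). □

### A.7: Lemma 3 and the Proof

From here on $V\ge n^{2/3}$, as in Section 4.3, and $h=r^2$. The next lemma supplies the smoothness that is not assumed. If the hazard has pronounced fine structure, the pilot uses it to become correspondingly more accurate.

**Lemma 3** *From $\bar{\boldsymbol\beta}$ and a fresh block one can construct a $V$-sparse $\tilde{\boldsymbol\beta}$ and a Lipschitz function $\tilde\lambda$ with values in $[0,M^2]$, such that $s=\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\prec r$ and*

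$$\sup_{|y|\le s\log n}\|\lambda_h(\cdot+y)-\tilde\lambda\|_{L^2(J)}\prec r. \tag{15}$$

Proof: Let $\boldsymbol\beta$ range over an $n^{-2}$-net of the $V$-sparse vectors within $2r\log^3n$ of $\bar{\boldsymbol\beta}$. Let $\Lambda^\circ$ range over $\mathcal L$, with difference quotient $\lambda_h^\circ$. Each pair defines a candidate $g(t,\mathbf X)=\lambda_h^\circ\{t+\mathbf X'(\bar{\boldsymbol\beta}-\boldsymbol\beta)\}$. Let $g_*$ be the corresponding function for $(\boldsymbol\beta_0,\Lambda)$.

Put $J^+=[-t_0-1,3]$ and $\|g\|^2=E\int_{J^+}g^2\,dt$. By Lemma 1, some candidate has $\|g-g_*\|\le Kr^2$. Form $N_i$ and $R_i$ from the residuals at $\bar{\boldsymbol\beta}$, and minimize the average of

$$\ell_i(g)=\int_{J^+}\Big[R_i(t)g(t,\mathbf X_i)^2-2g(t,\mathbf X_i)\frac{N_i(t+h)-N_i(t)}h\Big]dt.$$

Call the minimizer $\tilde g$, with components $\tilde{\boldsymbol\beta}$ and $\tilde\lambda=\lambda_h^\circ$. Then $s\prec r$ by construction.

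The losses are uniformly bounded. We may therefore ignore the event $|\mathbf X'(\bar{\boldsymbol\beta}-\boldsymbol\beta_0)|>1/2$, whose probability is smaller than every power of $n$. Off this event, $\pi_i$ is Lipschitz and at least $M^{-2}$ on $J^+$, and

$$E\{N_i(t+h)-N_i(t)\mid\mathbf X_i\}/h=\pi_i(t)g_*(t,\mathbf X_i)+O(h).$$

Consequently $E\{\ell_i(g)-\ell_i(g_*)\}\ge M^{-2}\|g-g_*\|^2-Kr^2$.

The counting-process term of this difference is an average of $g-g_*$ over an interval of length $h$ ending at the exit time. By Jensen's inequality and the bounded density of that time, the difference has second moment at most $K\|g-g_*\|^2$. Bernstein's inequality, with a union over $\exp(KV\log n)$ candidates, bounds its empirical deviation by $\prec r\|g-g_*\|+r^2$. Hence $\|\tilde g-g_*\|\prec r$.

Let $J'=[-t_0-1/2,\,5/2]$ and $\Omega(y)=\|\lambda_h(\cdot+y)-\tilde\lambda\|_{L^2(J')}$. Shifting $t$ by $\mathbf X'(\bar{\boldsymbol\beta}-\tilde{\boldsymbol\beta})$ gives $E\,\Omega(d)^2\prec r^2$, where $d\sim N(0,s^2)$. If $s=0$, this proves (15).

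Otherwise, the density of $d$ is at least $c_0/s$ on $[-s,s]$. By Markov's inequality, $\Omega\prec r$ on a set $\mathcal Y\subset[-s,s]$ of length more than $3s/2$. For $|y|\le s$, the sets $\mathcal Y$ and $\mathcal Y+y$ must intersect, so $y$ is a difference of two points of $\mathcal Y$. The triangle inequality now gives

$$\|\lambda_h(\cdot+x+y)-\lambda_h(\cdot+x)\|_{L^2(J)}\prec r,$$

uniformly over $|x|\le1/4$ and $|y|\le s$. Any point of $[-s\log n,\,s\log n]$ can be reached from $\mathcal Y$ in at most $\log n+2$ such steps. This proves (15). □

### A.8: Proof of Proposition 1(i)

Let $\|\cdot\|_*$ denote the largest Euclidean norm of a subvector with at most $3V$ entries. Consider one round, and condition on all earlier blocks. At its start $|T|\le3V$. Let $m_T$ be the Euclidean norm of $\boldsymbol\beta_0$ outside $T$. This is also the norm of $\boldsymbol\Delta$ outside $T$.

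*The nonlinear remainder.* On the first block, write $\Lambda_i=\Lambda+d_i\tilde\lambda+q_i$. Then

$$q_i(t)=\int_0^{d_i}\{\lambda_h(t+y)-\tilde\lambda(t)\}\,dy+O(h).$$

With overwhelming probability $|d_i|\le s\log n$ for all $i$. So (15) gives $\|q_i\|_{L^2(J)}\prec r^2$, while $\sup_J|q_i|\prec r$.

Approximate $(\Lambda,\boldsymbol\Delta)$ by a point of $\mathcal L\times\mathcal S_p$. This gives functions $q_i^\circ$ of the third type in (5), with $\sup_J|q_i^\circ-q_i|\prec r^4$. Given the covariates, the variables $q_i^\circ(e_i)^2I(e_i\in J)$ are independent, have means $\prec r^4$, and are $\prec r^2$. Their sum is $\prec nr^4$ by Bernstein's inequality.

For a coordinate vector $\mathbf v$, (14) therefore gives $\sum_iD_i^2\prec nr^4$ and $\max_iB_i\prec r$. By (10),

$$\|\mathcal I[q]\|_\infty\prec n^{-1}\{(Vnr^4)^{1/2}+Vr\}+r^4\le Kr^3.$$

The term $d_i\tilde\lambda$ contributes exactly $\mathbf H\boldsymbol\Delta$ to the imbalance. Using (12), (13) and $n^{-1/2}\le r^3$, we obtain

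$$\|\mathbf U-\boldsymbol\theta-\mathbf H\boldsymbol\Delta\|_\infty\prec r^3. \tag{16}$$

*The linear term.* Applying (9) to the first type in (5) gives, simultaneously over the nets,

$$|\mathbf v'\mathbf H\boldsymbol\gamma|\prec\frac1n\Big\{V\sum_ia_i(\mathbf v)^2(\mathbf X_i'\boldsymbol\gamma)^2\Big\}^{1/2}.$$

Since $V\log p=o(n)$, with overwhelming probability $\sum_i(\mathbf X_i'\mathbf u)^2\le Kn$ for all $3V$-sparse unit vectors $\mathbf u$. If one of $\mathbf v$ and $\boldsymbol\gamma$ is fixed, its factor in the sum is $\prec1$. The right side is then $\prec r$, uniformly in the other vector. The entries of $\mathbf H$ are $\prec1$, so leaving the nets costs $\prec V/n^2$. Thus

$$\text{each row of }\mathbf H_T\text{ has norm}\prec r,\qquad\|(\mathbf H-\mathbf H_T)\boldsymbol\Delta\|_*\prec r\,m_T. \tag{17}$$

On the second block, $\sup_J|\Lambda_i-\Lambda|\prec r$. Apply (9) to the approximating test of the second type in (5), and use (12) and (13). This gives $\mathbf v'(\mathbf U^\dagger-\boldsymbol\theta)\prec n^{-1/2}+r^2\le2r^2$ for every $\mathbf v\in\mathcal V$. The list $\mathcal V$ contains the zeroth coordinate vector and the normalized rows of $\mathbf H_T$. So (11) and (17) imply

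$$\|\mathbf H_T(\boldsymbol\Delta^\dagger-\boldsymbol\Delta)\|_\infty\prec r^3. \tag{18}$$

Substituting (16)–(18) into (11), the output of the round satisfies

$$\hat{\boldsymbol\beta}-\boldsymbol\beta_0=\mathbf E+\mathbf E^*,\qquad\|\mathbf E\|_\infty\prec r^3,\qquad\|\mathbf E^*\|_*\prec r\,m_T. \tag{19}$$

If $p\le V$, then $m_T=0$, and the proof is complete without any condition on the signal.

*Recovering the model.* Otherwise take $K$ in $b_*$ so large that $\|\mathbf E\|_\infty\le b_*/4$ with overwhelming probability. Since $|A|\le V$, each $j\in A$ that is not among the $V$ largest coordinates of $\hat{\boldsymbol\beta}$ can be matched to a distinct $j'\notin A$ that is. From $|\hat\beta_j|\le|\hat\beta_{j'}|$ we get

$$|\beta_{0j}|\le b_*/2+|E_j^*|+|E_{j'}^*|.$$

As $|\beta_{0j}|\ge b_*$, this gives $|\beta_{0j}|\le2(|E_j^*|+|E_{j'}^*|)$. The updated value of $m_T$ is therefore at most $4\|\mathbf E^*\|_*\prec r\,m_T$.

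Initially $m_T\le\|\boldsymbol\Delta\|_2\prec r$, so $m_T\prec r^3$ after two rounds. The logarithmic factors in this bound do not depend on the exponent $K$ in $b_*$. For large $K$ we thus have $m_T<b_*$, which forces $m_T=0$. In the third round, (19) gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_\infty\le b_*/4$ with overwhelming probability. □
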